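# Escaping Saddle Points at the Optimal Dimension-Free Rate with Moving Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the correlated negative curvature (CNC) condition, Liang, Tong, Zhu and Bi (2021) find an $(\epsilon,\sqrt\rho\,\epsilon^{2/5})$-second-order stationary point of an average of $n$ functions at a cost independent of the dimension. They use $O(\epsilon^{-2}\log(1/\epsilon))$ iterations and $O(n\epsilon^{-2}\log(1/\epsilon))$ component gradients. Under weaker assumptions, we reduce these bounds to
$$O(\epsilon^{-7/4})\ \text{iterations}\qquad\text{and}\qquad O\big(n+\min\{\sqrt n\,\epsilon^{-2},\,n^{3/4}\epsilon^{-7/4}\}\big)\ \text{component gradients},$$
and the same bounds hold at curvature tolerance $\sqrt{\rho\epsilon}$. They contain no logarithm of the dimension, of $n$ or of $1/\epsilon$. One algorithm thus matches, up to constants, the lower bounds on both resources for merely finding a small gradient. The dependence on the variance of the component Hessians is sharp as well. The main tool is a variance reduction scheme whose snapshot moves at constant velocity. We also show that CNC lets the output be certified with zero error at a dimension-free cost, which is impossible without it.

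## 1 Introduction

We consider the nonconvex problem
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),$$
where $f$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian. A small gradient does not rule out a saddle, so the usual target is an $(\epsilon,\gamma)$-*second-order stationary point* (SOSP):
$$\|\nabla f(x)\|\le\epsilon,\qquad \nabla^2f(x)\succeq-\gamma I .$$

Most methods leave a saddle by amplifying an isotropic random vector, and their cost grows with $d$. Daneshmand et al. (2018) removed this dependence by assuming that stochastic gradients correlate with the direction of most negative curvature. This is the CNC condition. Liang et al. (2021) combined it with variance reduction. For fixed problem parameters and failure probability $\delta$, their CNC-SCSG method finds an $(\epsilon,\sqrt\rho\,\epsilon^{2/5})$-SOSP in $O(\nu^2\delta^{-1}\epsilon^{-2}\log(1/\epsilon))$ epochs of $O(n)$ gradients each. Here $\nu\ge1$ measures how weak the correlation is.

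Dimension-dependent methods are now much faster. For $\gamma=\sqrt{\rho\epsilon}$, Q. Zhou (2026) obtains $\tilde O(n+\min\{\sqrt n\epsilon^{-2},n^{3/4}\epsilon^{-7/4}\})$ oracle calls, using two separate algorithms. His lower bounds match up to logarithms of the dimension and the accuracy. For $n\ge1/\epsilon$, the iteration bound of his algorithm is at least of order $\epsilon^{-2}$.

**Our contributions.** We give one algorithm, CNC-MSVR (moving-snapshot variance reduction), for all $n$, $\epsilon$ and $\gamma$.

1. *Convergence rate.* For $\gamma\ge\sqrt{\rho\epsilon}$ it needs $O(\epsilon^{-7/4})$ iterations, whatever $n$ and $d$ are. This rate is optimal.
2. *Gradient complexity.* The same run closes the logarithmic gap left by Q. Zhou (2026). If the component Hessians have variance $\sigma^2\ll L^2$, the terms that couple $n$ and $\epsilon$ improve by a further factor between $\sqrt{L/\sigma}$ and $L/\sigma$, and this too is sharp.
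3. *Dependence on CNC.* The constant $\nu$ disappears from the leading term. A curvature search that may use full passes over the data pays only $\log^3(2\nu)$.
4. *No failure probability.* At an additive dimension-free cost, the output is always correct. Without CNC this requires $d$ queries.

## 2 Related works

**Perturbation methods.** Perturbed gradient descent (Jin et al., 2017), Neon (Xu et al., 2018) and Neon2 (Allen-Zhu and Li, 2018) pay powers of $\log d$. From the last two we take finite-difference Hessian products and randomly signed curvature steps. Starting the escape from a stochastic gradient is the idea of Daneshmand et al. (2018). Our curvature search is a shift-and-invert iteration (Garber et al., 2016).

**Cubic regularization and acceleration.** The exponents in $n^{3/4}\epsilon^{-7/4}$ first appeared, with logarithms, in FastCubic (Agarwal et al., 2017). For $n=1$ and first-order points, Li and Lin (2023) removed the logarithm, and Zhang et al. (2026) proved a matching lower bound for randomized methods. Our inner loop treats steps as the decisions of an online learner. This is the conversion of Cutkosky et al. (2023), made log-free by Patitucci et al. (2025).

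**Stochastic variance reduction methods.** Our outer gradient estimator is a two-level form of SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018), close to the nested estimator of D. Zhou et al. (2018). Charging randomly signed steps by their squared lengths appears in Chen et al. (2026), who credit Wu et al. The Hessian variance is due to Szlendak et al. (2022). Our learner is the extragradient method (Nemirovski, 2004), pulled toward a snapshot as in Alacaoglu and Malitsky (2022).

The ingredient we believe to be new is the moving snapshot, with the resulting Lemma 1. The sampling variance then depends on changes of velocity instead of distance travelled, and the learner's own dissipation absorbs it.

## 3 Preliminaries

Norms are Euclidean or spectral, and $\log$ has base 2. The notation $O(\cdot)$ hides absolute constants unless parameters are declared fixed.

**Definition 1.** An *IFO call* returns $(f_i(x),\nabla f_i(x))$ for one pair $(i,x)$. An *iteration* evaluates one mini-batch of components at no more than two points, as a step of SCSG does.

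**Definition 2.** A point $x$ is *stuck* if $\|\nabla f(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))<-\gamma$.

**Assumption 1.** The Hessian of $f$ is $\rho$-Lipschitz, $\|\nabla^2f\|\le L$, and $f(x_0)-\inf f\le\Delta$. For some $\sigma\in(0,L]$ and all $x,y$,
$$\frac1n\sum_{i=1}^n\|\nabla(f_i-f)(x)-\nabla(f_i-f)(y)\|^2\le\sigma^2\|x-y\|^2 .$$

**Assumption 2 (CNC).** At every stuck point $x$, we have $\max_i\|\nabla f_i(x)\|\le l$, and some unit eigenvector $v$ for $\lambda_{\min}(\nabla^2f(x))$ satisfies $\frac1n\sum_i\langle v,\nabla f_i(x)\rangle^2\ge\tau$. Here $0<\tau\le l^2$, and we put $\nu=l^2/\tau$.

The hypotheses of Liang et al. imply both assumptions with $\sigma=L$. They additionally ask that every component be smooth, be Hessian-Lipschitz and have a globally bounded gradient.

Throughout we take $\gamma\le L$, $\epsilon\le L^2/\rho$ and $\Delta\ge\epsilon^{3/2}/\sqrt\rho$. This can be arranged by enlarging $L$ and $\Delta$.

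**Batches and products.** A *batch of size* $B>0$ is a fresh list $I$ of $\lceil B\rceil$ independent uniform indices if $B<n$, and is all of $[n]$ otherwise. Write $f_I$ for the average over $I$. At a point $x$ with $H=\nabla^2f(x)$, and for a chosen $\beta>0$, set $\hat H_B[0]=0$ and
$$\hat H_B[w]=\frac{\nabla f_I(x+aw)-\nabla f_I(x)}{a},\qquad a=\frac{2\beta}{\rho\|w\|}.$$
By Assumption 1, conditionally on the past,
$$\hat H_B[w]=Hw+\text{bias}+\xi,\qquad \|\text{bias}\|\le\beta\|w\|,\qquad E\xi=0,\qquad E\|\xi\|^2\le\frac{\sigma^2\|w\|^2}{B}.\tag{1}$$
This costs one iteration and at most $2\min\{n,B+1\}$ IFO calls, for any $\beta$.

## 4 The CNC-MSVR algorithm

The basic routine works on a possibly indefinite quadratic
$$\psi(w)=\langle q,w\rangle+\tfrac12w^\top Aw,\qquad A=\nabla^2f(x)+\mu I .$$
Write $\hat A_B[w]=\hat H_B[w]+\mu w$. In each epoch the routine stores a position $\tilde w$ and a velocity $\tilde z$. Two full products then give $\nabla\psi$ on the whole line $\tilde w+\mathbb R\tilde z$, so only the deviation from that line has to be sampled.

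**Algorithm 1: Model$(x,\mu,q,r,\lambda)$**

1. Set $K=\lceil20\sqrt{L/\lambda}\rceil$ and $m=\min\{K,\lceil n^{1/4}\sqrt{L/\sigma}\rceil\}$. Round $K$ up to a multiple of $m$.
2. Set $b=m^3\sigma^2/L^2$, $\eta=1/(5L)$, $\beta=L/(4K^2)$ and $w=z=\tilde z=0$. Let $\Pi$ be the projection onto the ball of radius $D=r/K$.
3. For each of $K/m$ epochs:
   - Set $\tilde w=w$. Compute $\hat A_\infty[\tilde w]$ and $\hat A_\infty[\tilde z]$.
   - For $j=1,\dots,m$, define, with a fresh batch at each use,
   $$\hat g(y)=q+\hat A_\infty[\tilde w]+(j-\tfrac12)\hat A_\infty[\tilde z]+\hat A_b\big[y-\tilde w-(j-\tfrac12)\tilde z\big].$$
   Compute
   $$\bar z=(1-\tfrac1m)z+\tfrac1m\tilde z,\qquad s=\Pi\big(\bar z-\eta\hat g(w+\bar z/2)\big),\qquad z\leftarrow\Pi\big(\bar z-\eta\hat g(w+s/2)\big).$$
   Record the midpoint $w+s/2$, and set $w\leftarrow w+s$.
   - Replace $\tilde z$ by the mean of the $m$ new values of $z$.
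4. Return $w$ and the mean $\bar w$ of the $K$ midpoints.

The curvature search uses Model as a linear solver. Put $\alpha=1/(8\sqrt\nu)$, $\theta=\alpha/900$ and $N=\lceil\log_{1.2}(1/\theta)\rceil$. Normalizing the zero vector returns an arbitrary unit vector.

**Algorithm 2: Search$(y)$**

1. Draw a batch $I$ of size $\nu$ and an independent sign $\chi_i$ for each of its entries. Normalize $\sum_{i\in I}\chi_i\nabla f_i(y)$ to get $p_0$.
2. For every $j\ge0$ with $\lambda_j:=2^j\gamma\le L$, set $\mu=3\lambda_j$, $B_j=64\cdot2^{-j/2}\sigma^2/(\theta\gamma)^2$ and $\beta=\sigma/\sqrt{B_j}$. Then, for $k=0,\dots,N-1$:
   - Start from $z=0$ and $e=-p_k$. Repeat $N$ times: take $\bar w$ from Model$(y,\mu,e,4\|e\|/\lambda_j,\lambda_j)$, and set $z\leftarrow z+\bar w$, $e\leftarrow e+\hat A_{B_j}[\bar w]$.
   - Normalize $z$ to get $p_{k+1}$. Leave the loop over $k$ if $\|z\|\ge2/(5\lambda_j)$.

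   Let $u_j$ be the last normalized vector.
3. Return the first $u_j$ with $\langle u_j,\hat H_{B_j}[u_j]\rangle\le-\lambda_j/5$, or $0$ if there is none.

The main loop uses the parameters in Table 1 (Section 6).

**Algorithm 3: CNC-MSVR**

For $t=0,\dots,T-1$:

1. If $m_1m_2$ divides $t$, set $g_t=\nabla f(x_t)$. Otherwise let $t'$ be the largest multiple of $m_1$ strictly below $t$, and set $g_t=g_{t'}+\nabla f_I(x_t)-\nabla f_I(x_{t'})$. The batch has size $m_2B$ if $m_1$ divides $t$, and size $B$ if not.
2. Compute $(w_t,\bar w_t)=\text{Model}(x_t,0,g_t,r,\omega)$ and set $y_t=x_t+\bar w_t$.
3. With probability $\pi$ set $u_t=\text{Search}(y_t)$. Otherwise set $u_t=0$.
4. Draw a random sign $\chi_t$ and set $x_{t+1}=x_t+w_t+\chi_thu_t$.

Return $y_t$ for a uniformly random $t$.

**Convergence analysis.** Define
$$R=\frac{\Delta L^{1/2}\rho^{1/4}}{\epsilon^{7/4}},\qquad G=n+R+\Delta\min\Big\{\frac{\sqrt n\,\sigma}{\epsilon^2},\ \frac{n^{3/4}\sigma^{1/2}\rho^{1/4}}{\epsilon^{7/4}}\Big\},$$
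$$S=\Big(\sqrt{L/\gamma}+\min\big\{\nu(1+\sigma^2/\gamma^2),\ n+n^{3/4}\sqrt{\sigma/\gamma}\big\}\Big)\log^3(2\nu).$$

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 3 returns an $(\epsilon,\gamma)$-SOSP with probability at least $3/4$. In expectation it uses*
$$O\Big(R+\frac{\Delta L^{1/2}\rho^2}{\gamma^{7/2}}\log^2(2\nu)\Big)\ \text{iterations}\qquad\text{and}\qquad O\Big(G+\frac{\Delta\rho^2}{\gamma^3}\,S\Big)\ \text{IFO calls}.$$

Fix $L,\sigma,\rho,\Delta,\nu$. The IFO bound then reads
$$O\big(n+\min\{\sqrt n\,\epsilon^{-2},n^{3/4}\epsilon^{-7/4}\}+\min\{\gamma^{-5},n^{3/4}\gamma^{-7/2}\}\big).$$
For $\gamma\ge\sqrt{\rho\epsilon}$ the curvature terms are absorbed, leaving $O(R)$ iterations and $O(G)$ calls. This includes the tolerance of Liang et al. The next theorem shows that these are exactly the costs of first-order stationarity.

**Theorem 2.** *There are absolute constants $c_0,C_0,n_0>0$ with the following property. Let $n\ge n_0$, $\epsilon\le c_0\sigma^2/\rho$ and $\Delta\ge C_0\epsilon^{3/2}/\sqrt\rho$. Over all dimensions and all sums satisfying Assumption 1, finding $x$ with $\|\nabla f(x)\|\le\epsilon$ with probability $2/3$ has minimax cost $\Theta(R)$ iterations and $\Theta(G)$ IFO calls. One algorithm attains both.*

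The lower bounds in Theorem 2 are due to Zhang et al. (2026) and Q. Zhou (2026). The matching upper bound is ours.

## 5 A general framework for certified escape

Liang et al. note that it is hard to decide when a second-order point has been reached. Given $L$, $\rho$, $l$ and $\tau$, the CNC condition yields a deterministic test, which can be attached to any method $\mathcal A$. Let $T_J$ be the Chebyshev polynomial of degree $J=\lceil\sqrt{L/\gamma}\,\log(8\sqrt{2\nu})\rceil$.

**Algorithm 4: $\mathcal A$ with certification**

1. Run $\mathcal A$ afresh to get $x$, and compute every $\nabla f_i(x)$. If $\|\nabla f(x)\|>\epsilon$, start again.
2. If $\max_i\|\nabla f_i(x)\|>l$, return $x$.
3. Let $e_1,\dots,e_k$ be the members of an orthonormal eigenbasis of $\Sigma=\frac1n\sum_i\nabla f_i(x)\nabla f_i(x)^\top$ whose eigenvalues are at least $\tau/2$.
4. Put $M=(LI-\nabla^2f(x))/(L+\gamma)$. Evaluate each $T_J(M)e_j$ by the three-term recurrence, using $\hat H_\infty$ with $\beta=7^{-J}L$. Return $x$ if all results have norm at most 2. Otherwise start again.

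**Convergence analysis.**

**Theorem 3.** *Suppose $\mathcal A$ returns an $(\epsilon,\gamma)$-SOSP with probability at least $3/4$, using $W$ IFO calls in expectation. Under Assumptions 1 and 2, Algorithm 4 halts almost surely, and every point it can return is an $(\epsilon,2\gamma)$-SOSP. Its expected number of IFO calls is*
$$O\big(W+n\min\{n,\nu\}\sqrt{L/\gamma}\,\log(2\nu)\big).$$

At the tolerance of Liang et al., with fixed parameters, the added cost is $O(n\epsilon^{-1/5})$. It replaces their multiplicative factor $1/\delta$.

**Remark 1.** Without CNC, a method that is never wrong needs $d$ queries. Suppose that on $f_i\equiv0$ it returns $\hat x$ after fewer than $d$ queries $x_j$. Choose a unit vector $v$ orthogonal to every $x_j-\hat x$, and let $a=3\gamma/\rho$. The components $3\gamma a^2(\cos(\langle v,x-\hat x\rangle/a)-1)$ give the same answers and satisfy Assumption 1 for small $\gamma$. Their curvature at $\hat x$ is $-3\gamma$.

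## 6 Proof sketches

**Table 1: Parameters of Algorithm 3, with $c=1/512000$.**

| Notation | Value | Role |
|---|---|---|
| $\omega$ | $\min\{\gamma,\sqrt{\rho\epsilon}\}$ | model accuracy |
| $r$ | $c\,\omega^3/(\rho^2\epsilon)$ | model radius |
| $h$ | $\gamma/(10\rho)$ | escape step length |
| $\pi$ | $(\omega/\gamma)^3$ | search probability |
| $T$ | $\lceil8\Delta/(\epsilon r)\rceil$ | number of rounds |
| $m_1,\ m_2$ | $\lfloor\epsilon/(\omega r)\rfloor,\ \lceil\sqrt n\,\omega/\sigma\rceil$ | estimator periods |
| $B$ | $2^{27}\sigma^2/\omega^2$ | estimator batch size |

The proof rests on three lemmas, proved in Appendix B. For $0<\lambda\le L$ let
$$C(\lambda)=\sqrt{L/\lambda}+\min\{\sigma^2/\lambda^2,\ n^{3/4}\sqrt{\sigma/\lambda}\}.$$

**Regime with large gradients.** Either the model decreases at $w$ or its gradient is small at $\bar w$. This needs no convexity and no high-accuracy solve, which is why no logarithm appears.

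**Lemma 1.** *Let $0<\lambda\le L$ and $0\le\mu\le3L$. Algorithm 1 uses $O(\sqrt{L/\lambda})$ iterations and $O(C(\lambda))$ IFO calls. Its outputs have norm at most $r$ and satisfy*
$$E\big[\psi(w)+r\|\nabla\psi(\bar w)\|\big]\le\lambda r^2/32 .$$

**Lemma 2.** *In Algorithm 3, $E\|g_t-\nabla f(x_t)\|\le\epsilon/32$ for every $t$. All the $g_t$ together cost $O(G+T\,C(\omega))$ IFO calls.*

**Regime with large negative curvatures.** The search succeeds with constant probability at a stuck point, and it does almost no harm anywhere.

**Lemma 3.** *Algorithm 2 uses $O(\sqrt{L/\gamma}\log^2(2\nu))$ iterations and $O(S)$ IFO calls. Its output $u$ is zero or a unit vector, and*

*(i) at every $y$, $\ E\big[u^\top\nabla^2f(y)u+\frac{\gamma}{10}\|u\|^2\big]\le10^{-7}\gamma$;*

*(ii) at every stuck $y$, $\ P(u\ne0)\ge1/128$.*

Part (ii) is the only place where Theorem 1 uses CNC.

**Proof sketch of Theorem 1.** The probability $\pi$ is chosen so that both regimes gain $\epsilon r$ per round in expectation. All errors together lose at most $\epsilon r/8$. Since $f$ can fall by at most $\Delta$, at most a quarter of the $y_t$ fail to be SOSPs on average.

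## 7 Conclusion

Under CNC, second-order stationarity at the standard tolerance costs only a constant factor more than the minimax cost of first-order stationarity. This holds for iterations and gradients at once, in every dimension.

Several limits should be noted. When $\sigma=L$ and $\gamma=\sqrt{\rho\epsilon}$, our gain in IFO calls over Q. Zhou (2026) is the removal of all logarithms, including that of $d$; the exponents are the same. We do not prove that the dependence on $\nu$ is optimal, nor the dependence on $\gamma$ below $\sqrt{\rho\epsilon}$. The analysis assumes exact arithmetic, the constants are not tuned, and we report no experiments.

## Appendix A. Comparison of algorithms

Problem parameters are fixed, and $\tilde O$ hides logarithms.

| Algorithm | $\gamma$ | Oracle calls | Dependence on $d$ |
|---|---|---|---|
| FastCubic (Agarwal et al., 2017; Q. Zhou, 2026) | $\epsilon^{1/2}$ | $\tilde O(n\epsilon^{-3/2}+n^{3/4}\epsilon^{-7/4})$ | polylog |
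| SNVRG+Neon2 (D. Zhou et al., 2018) | any | $\tilde O(\sqrt n\epsilon^{-2}+n\gamma^{-3}+n^{3/4}\gamma^{-7/2})$ | polylog |
| PathVR (Q. Zhou, 2026) | $\epsilon^{1/2}$ | $\tilde O(n+\sqrt n\epsilon^{-2}+\epsilon^{-5/2})$ | polylog |
| CNC-GD (Daneshmand et al., 2018), CNC-SCSG (Liang et al., 2021) | $\epsilon^{2/5}$ | $O(n\epsilon^{-2}\log(1/\epsilon))$ | none, under CNC |
| **CNC-MSVR** | $\ge\epsilon^{1/2}$ | $O(n+\min\{\sqrt n\epsilon^{-2},n^{3/4}\epsilon^{-7/4}\})$ | none, under CNC |

## Appendix B. Detailed proofs

### B.1 Analysis of the model routine (Lemma 1)

Every step has norm at most $D=r/K$, so $\|w\|,\|\bar w\|\le r$.

Number the inner steps $k=1,\dots,K$. Let $\hat g_k'$ and $\hat g_k$ be the first and second estimates used in step $k$. Let $\xi_k'$ and $\xi_k$ be their centered noises from (1). Put $\phi_k=\nabla\psi(w_{k-1}+s_k/2)$.

Since $\psi$ is quadratic, $\psi(w_k)-\psi(w_{k-1})=\langle\phi_k,s_k\rangle$ and $\sum_k\phi_k=K\nabla\psi(\bar w)$. Hence, for a vector $u$ of norm $D$ opposite to $\nabla\psi(\bar w)$,
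$$\psi(w)+r\|\nabla\psi(\bar w)\|=\sum_k\langle\phi_k,s_k-u\rangle.\tag{2}$$

*Step 1: a pathwise inequality.* The optimality conditions of the two projections give
$$2\eta\langle\hat g_k,z_k-u\rangle\le\|\bar z_k-u\|^2-\|z_k-u\|^2-\|z_k-\bar z_k\|^2,$$
$$2\eta\langle\hat g'_k,s_k-z_k\rangle\le\|z_k-\bar z_k\|^2-\|s_k-z_k\|^2-\|s_k-\bar z_k\|^2 .$$
Add these to $2\eta\langle\hat g_k-\hat g_k',s_k-z_k\rangle\le\eta^2\|\hat g_k-\hat g_k'\|^2+\|s_k-z_k\|^2$. The expression $\|\bar z_k-u\|^2-\|s_k-\bar z_k\|^2$ is affine in $\bar z_k$. With $p=1/m$, we therefore obtain
$$2\eta\langle\hat g_k,s_k-u\rangle\le(1-p)\|z_{k-1}-u\|^2+p\|\tilde z-u\|^2-\|z_k-u\|^2-Q_k+\eta^2\|\hat g_k-\hat g_k'\|^2,$$
where
$$Q_k=(1-p)\|s_k-z_{k-1}\|^2+p\|s_k-\tilde z\|^2 .$$
Note that $\|s_k-\bar z_k\|^2\le Q_k$ by convexity, and $\|s_k-\tilde z\|^2\le mQ_k$.

Over one epoch, the first three terms on the right sum to
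$$(1-p)\big(\|z_{\rm start}-u\|^2-\|z_{\rm end}-u\|^2\big)+\|\tilde z-u\|^2-\frac1m\sum_{k\in\text{epoch}}\|z_k-u\|^2 .$$
The last average is at least $\|\tilde z_{\rm next}-u\|^2$, so these sums telescope. With $Q=\sum_kQ_k$,
$$2\eta\sum_k\langle\hat g_k,s_k-u\rangle\le2D^2-Q+\eta^2\sum_k\|\hat g_k-\hat g_k'\|^2.\tag{3}$$

*Step 2: the variance.* Index the steps of one epoch by $j=1,\dots,m$. In the second estimate of step $j$, the argument of $\hat A_b$ is
$$\sum_{i<j}(s_i-\tilde z)+\tfrac12(s_j-\tilde z).$$
In the first estimate it has the extra term $\frac12(\bar z_j-s_j)$. Both arguments have norm at most $\sum_{i\le j}\sqrt{mQ_i}$, hence squared norm at most $m^2\sum_{i\le m}Q_i$.

Apply (1), and sum over the $m$ steps and over the epochs. Since $m^3\sigma^2/b=L^2$,
$$E\sum_k\|\xi_k\|^2\le L^2EQ,\qquad E\sum_k\|\xi_k'\|^2\le L^2EQ.\tag{4}$$

*Step 3: the bias.* We have $\|\tilde w\|\le r$ and $m\|\tilde z\|\le r$, and the arguments of $\hat A_b$ have norm at most $2r$. So each estimate has bias at most $4\beta r=LD/K$.

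The difference $\hat g_k-\hat g_k'$ is the sum of four terms: $\frac12A(s_k-\bar z_k)$, $\xi_k$, $-\xi_k'$ and a difference of biases. Using $\|A\|\le4L$ and (4),
$$E\sum_k\|\hat g_k-\hat g_k'\|^2\le4\big(4L^2EQ+2L^2EQ+4L^2D^2/K\big)\le24L^2EQ+16L^2D^2.\tag{5}$$

*Step 4: conclusion.* We pass from $\hat g_k$ to $\phi_k$ on the left of (3). This produces three terms.

- The biases contribute at most $2\eta K\cdot(LD/K)\cdot2D=4\eta LD^2$.
- We have $E\langle\xi_k,s_k\rangle=0$, because $s_k$ is fixed before the batch of $\xi_k$ is drawn.
- Although $u$ depends on the whole run, $2\eta\langle\sum_k\xi_k,u\rangle\le D^2+\eta^2\|\sum_k\xi_k\|^2$ holds pathwise. By (4) and orthogonality of martingale differences, its mean is at most $D^2+\eta^2L^2EQ$.

Together with (2), (3) and (5), this gives
$$2\eta\,E\big[\psi(w)+r\|\nabla\psi(\bar w)\|\big]\le(3+16\eta^2L^2+4\eta L)D^2-(1-25\eta^2L^2)EQ=4.44\,D^2 .$$
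The expectation is thus at most $11.1\,Lr^2/K^2\le\lambda r^2/32$.

*Cost.* There are $O(K)=O(\sqrt{L/\lambda})$ iterations. The sampled products cost $O(K+Kb)$ calls, and
$$Kb=O\big(\min\{K^4\sigma^2/L^2,\ Kn^{3/4}\sqrt{\sigma/L}\}\big)=O(C(\lambda)).$$
The full products of the first epoch are free, since their arguments vanish. If there is a second epoch, then $m\ge n^{1/4}\sqrt{L/\sigma}$, that is, $n\le mb$. The full products therefore also cost $O(Kb)$. ∎

### B.2 Analysis of the gradient estimator (Lemma 2)

From Table 1 and $\omega^2\le\rho\epsilon$ we have
$$\omega r\le c\epsilon,\qquad \rho r\le c\gamma,\qquad \rho r^2\le c^2\epsilon,\qquad \pi\gamma h^2=5120\,\epsilon r,\qquad T\le\frac{9\Delta}{\epsilon r}=O\Big(\frac{\Delta\rho^2}{\omega^3}\Big).\tag{6}$$

Let $0\le t-t'\le m_1$. Between these times the model steps move the iterate by at most $m_1r\le\epsilon/\omega$. The signed steps form a martingale with second moment at most $m_1\pi h^2\le5120\,\epsilon^2/\omega^2$. Hence
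$$E\|x_t-x_{t'}\|^2\le2^{14}\epsilon^2/\omega^2 .$$

The error $g_t-\nabla f(x_t)$ is a sum of martingale differences. Fewer than $m_2$ of them come from batches of size $m_2B$, and at most one comes from a batch of size $B$. By Assumption 1,
$$E\|g_t-\nabla f(x_t)\|^2\le\frac{2\sigma^2}{B}\cdot\frac{2^{14}\epsilon^2}{\omega^2}=2^{-12}\epsilon^2,$$
which implies the error bound.

For the cost there are two cases.

If $n\le\sigma^2/\omega^2$, then $n\le C(\omega)$, and each round costs at most $2n$.

If $n>\sigma^2/\omega^2$, then $B=O(C(\omega))$ and $m_2=\Theta(\sqrt n\,\omega/\sigma)$. The rounds not divisible by $m_1$ cost $O(T\,C(\omega))$. Since $T/m_1=O(\Delta\omega/\epsilon^2)$, the remaining rounds cost
$$n+O\Big(\frac T{m_1}\Big(1+m_2B+\frac n{m_2}\Big)\Big)=O\Big(n+T+\frac{\sqrt n\,\sigma\Delta}{\epsilon^2}\Big).$$
In this case $n>\sigma^2/(\rho\epsilon)$, so $\sqrt n\,\sigma/\epsilon^2$ is the smaller entry of the minimum in $G$. ∎

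### B.3 Analysis of the search around saddle points (Lemma 3)

Let $H=\nabla^2f(y)$, and let $\zeta_j=u_j^\top Hu_j-\langle u_j,\hat H_{B_j}[u_j]\rangle$ be the error of the final test. By (1), conditionally on $u_j$,
$$E\zeta_j^2\le2\sigma^2/B_j,\qquad\text{and}\qquad \sigma/\sqrt{B_j}\le\theta\lambda_j/8.\tag{7}$$

*Part (i).* If $u_j$ passes the test, then
$$u_j^\top Hu_j+\frac\gamma{10}\le\zeta_j-\frac{\lambda_j}{10}\le\frac{5\zeta_j^2}{2\lambda_j}.$$
So the expectation in (i) is at most
$$\sum_j\frac{5\sigma^2}{B_j\lambda_j}=\frac5{64}\theta^2\gamma\sum_j2^{-j/2}\le\theta^2\gamma\le10^{-7}\gamma .$$

*Part (ii): the starting vector.* Let $y$ be stuck, and let $v$ be as in Assumption 2. Put $q=\sum_{i\in I}\chi_i\nabla f_i(y)$, $Z=\langle v,q\rangle$ and $\tau'=\frac1n\sum_i\langle v,\nabla f_i(y)\rangle^2\ge\tau$. Then $EZ^2=|I|\tau'$.

For a sampled batch, $|I|\ge l^2/\tau'$, so
$$EZ^4\le3|I|^2\tau'^2+|I|\,l^2\tau'\le4(EZ^2)^2 .$$
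For the full batch, $EZ^4\le3(EZ^2)^2$. The Paley–Zygmund inequality gives $P(Z^2\ge|I|\tau/2)\ge1/16$. Markov's inequality gives $P(\|q\|^2>32|I|\,l^2)\le1/32$. Hence $|\langle v,p_0\rangle|\ge\alpha$ with probability at least $1/32$. We condition on this event.

*The linear solves.* Choose $j$ so that $\lambda=\lambda_j$ satisfies $\lambda\le-\lambda_{\min}(H)\le2\lambda$. Then $A=H+3\lambda I\succeq\lambda I$, and $v$ is an eigenvector of $A$ with eigenvalue at most $2\lambda$.

A call to Model with linear term $e$ has $\psi\ge-\|e\|^2/(2\lambda)$. Lemma 1, with radius $4\|e\|/\lambda$, gives
$$E\|e+A\bar w\|\le\|e\|/8+\|e\|/8 .$$
By (1) and (7), $E\|\hat A_{B_j}[\bar w]-A\bar w\|\le\theta\|e\|$. Each repetition therefore at least halves $E\|e\|$.

The true residual $Az-p_k$ differs from $e$ by the sum of the product errors. So, conditionally on everything before the $k$th solve,
$$E\|Az-p_k\|\le2^{-N}+2\theta\le3\theta .$$

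*The inverse iteration.* Put $\alpha_k=1.2^k\alpha$. By Markov's inequality, every executed solve satisfies $\|Az-p_k\|\le\alpha_k/25$, except with probability at most $\sum_k75\theta/\alpha_k\le1/2$. We work on this event.

Suppose $|\langle v,p_k\rangle|\ge\alpha_k$. Then $|\langle v,z\rangle|\ge\frac{24}{25}\alpha_k/(2\lambda)$. If the loop is not left, then $\|z\|<2/(5\lambda)$, and so $|\langle v,p_{k+1}\rangle|\ge\alpha_{k+1}$.

Since $\alpha_N>1$, the loop must be left at some $k<N$ with $\alpha_k\le1$. At that step
$$u_j^\top Au_j\le\frac{\|Az\|}{\|z\|}\le\frac{26}{25}\cdot\frac{5\lambda}2,\qquad\text{so}\qquad u_j^\top Hu_j\le-\frac{2\lambda}5 .$$
By (7) and Markov's inequality, $u_j$ passes the test with probability at least $1/2$. Altogether $P(u\ne0)\ge\frac1{32}\cdot\frac12\cdot\frac12=\frac1{128}$.

*Cost.* The starting vector costs $O(\min\{n,\nu\})$ calls. Each $j$ uses $O(N^2)$ Model calls and $O(N^2)$ products, where $N=O(\log(2\nu))$. Geometric summation gives $\sum_j\sqrt{L/\lambda_j}=O(\sqrt{L/\gamma})$ and $\sum_jC(\lambda_j)=O(C(\gamma))$. The first estimate yields the iteration bound.

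For the products, $B_0=O(\nu\sigma^2/\gamma^2)$ and
$$\sum_j\min\{n,B_j\}=O\big(\min\{B_0,\ n+n\log^+(B_0/n)\}\big).$$
Since $\log^+a=O(a^{1/4})$, we have $n\log^+(B_0/n)=O(n\log(2\nu)+n^{3/4}\sqrt{\sigma/\gamma})$. The total is $O(S)$. ∎

### B.4 Proof of convergence

Let $\psi_t$ be the model of round $t$, and let $\delta_t=\|g_t-\nabla f(x_t)\|$. Taylor's theorem gives
$$f(x_t+w_t)-f(x_t)\le\psi_t(w_t)+r\delta_t+\frac{\rho r^3}6,\qquad \|\nabla f(y_t)\|\le\|\nabla\psi_t(\bar w_t)\|+\delta_t+\frac{\rho r^2}2 .$$
By Lemmas 1 and 2 and by (6),
$$E\big[f(x_t+w_t)-f(x_t)+r\|\nabla f(y_t)\|\big]\le\frac{\omega r^2}{32}+\frac{\epsilon r}{16}+\frac{2\rho r^3}3\le\frac{3\epsilon r}{32}.\tag{8}$$

The Hessians at $x_t+w_t$ and at $y_t$ differ by at most $2\rho r$. Also $\rho r+\rho h/6\le\gamma/40$. Averaging over the sign removes the linear term of the escape step, so
$$E_{\chi_t}f(x_{t+1})-f(x_t+w_t)\le\frac{h^2}2u_t^\top\nabla^2f(y_t)u_t+\frac{\gamma h^2}{40}\|u_t\|^2 .$$
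The search is run with probability $\pi$. Lemma 3 and $\pi\gamma h^2=5120\,\epsilon r$ give
$$E\big[f(x_{t+1})-f(x_t+w_t)\big]\le\pi\gamma h^2\Big(\frac{10^{-7}}2-\frac{P(y_t\text{ stuck})}{40\cdot128}\Big)\le\epsilon r\Big(\frac1{32}-P(y_t\text{ stuck})\Big).\tag{9}$$

Let $P_t$ be the probability that $y_t$ is not an $(\epsilon,\gamma)$-SOSP. Then $P_t\le E\|\nabla f(y_t)\|/\epsilon+P(y_t\text{ stuck})$. Adding (8) and (9) gives
$$E[f(x_{t+1})-f(x_t)]\le\epsilon r\,(1/8-P_t).$$
Summing over $t$,
$$\frac1T\sum_tP_t\le\frac18+\frac{\Delta}{T\epsilon r}\le\frac14 .$$
This is the success probability claimed in Theorem 1.

### B.5 Proof of computational complexity

By (6), the expected number of searches is $\pi T=O(\Delta\rho^2/\gamma^3)$. By Lemma 3, they account for the $\gamma$-terms of Theorem 1.

By Lemmas 1 and 2, everything else takes $O(T\sqrt{L/\omega})$ iterations and $O(G+T\,C(\omega))$ calls. If $\omega=\gamma$, these quantities are within the stated bounds, because $C(\gamma)\le S$.

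If $\omega=\sqrt{\rho\epsilon}$, then $T=O(\Delta\sqrt\rho\,\epsilon^{-3/2})$ and $T\sqrt{L/\omega}=O(R)$. With $a=\sigma/\omega$,
$$\min\{a^2,\ n^{3/4}a^{1/2}\}\le(a^2)^{1/3}(n^{3/4}a^{1/2})^{2/3}=\sqrt n\,a .$$
Hence $T\,C(\omega)=O\big(R+T\min\{\sqrt n\,a,\ n^{3/4}a^{1/2}\}\big)=O(G)$. This completes the proof of Theorem 1. ∎

### B.6 Proof of Theorem 2

*Upper bound.* Run Algorithm 3 with $\gamma=L$ and with every $u_t=0$. No point is stuck, so (9) holds trivially, and the rest of the proof is unchanged. The costs are now deterministic, and they are $O(R)$ iterations and $O(G)$ calls.

*Lower bound.* We use three results. Each concerns randomized algorithms that must reach $\|\nabla f\|\le\epsilon$ with probability $2/3$ in sufficiently high dimension. In each, the Hessian of $f$ is $\rho$-Lipschitz, the initial gap is at most $\Delta$, and $\Delta\sqrt\rho\,\epsilon^{-3/2}$ exceeds an absolute constant. Call a sum *$\Lambda$-average-smooth* if $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le\Lambda^2\|x-y\|^2$ for all $x,y$. Below, $c'\in(0,1)$ is an absolute constant.

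- **(a)** (Zhang et al., 2026, Theorem 3.1.) For a single $L$-smooth function and $\epsilon\le c'L^2/\rho$, $\Omega(R)$ value-and-gradient queries are needed.
- **(b)** (Q. Zhou, 2026, Theorem 4.) For $\Lambda$-average-smooth sums and $\epsilon\le c'\Lambda^2/(n\rho)$, $\Omega(n^{3/4}\Lambda^{1/2}\rho^{1/4}\Delta\epsilon^{-7/4})$ calls are needed.
- **(c)** (Q. Zhou, 2026, Theorem 5, building on Peng et al., 2026.) For $\Lambda$-average-smooth sums with $n\ge n_0$, $\Lambda^2/(n\rho)\le\epsilon\le\Lambda^2/\rho$ and $\epsilon^2\le c'\Lambda\Delta$, $\Omega(n+\sqrt n\,\Lambda\Delta\epsilon^{-2})$ calls are needed.

Take identical components in (a). An iteration then amounts to at most two queries. So $\Omega(R)$ iterations and $\Omega(R)$ calls are necessary.

A $\Lambda$-average-smooth sum satisfies Assumption 1 whenever $\Lambda\le\sigma$. If $\epsilon\le c'\sigma^2/(n\rho)$, apply (b) with $\Lambda=\sigma$. In this range its bound also dominates $n$.

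Otherwise apply (c) with $\Lambda=\min\{\sigma,\sqrt{n\rho\epsilon}\}\ge\sqrt{c'}\,\sigma$. Its conditions hold because $\Lambda\ge\sqrt{\rho\epsilon}$ and $C_0$ is large. In both cases the bounds combine to $\Omega(G)$. ∎

## Appendix C. Proofs for the general framework

**Proof of Theorem 3.** We first bound the error of the recurrence. We have $\|M\|\le2$, and a computed product with a vector $y$ has error at most $7^{-J}\|y\|$. By induction, the $i$th computed vector has norm at most $7^i$. Its error $\varepsilon_i$ satisfies $\varepsilon_0=0$, $\varepsilon_1\le7^{-J}$ and
$$\varepsilon_{i+1}\le4\varepsilon_i+\varepsilon_{i-1}+2\cdot7^{i-J}.$$
Hence $\varepsilon_i\le7^{i-J}$, and the final error is at most 1.

Suppose $x$ is an $(\epsilon,\gamma)$-SOSP. Then the spectrum of $M$ lies in $[0,1]$, so $\|T_J(M)e_j\|\le1$ for every $j$. Thus $x$ is returned.

Suppose instead that $\|\nabla f(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))<-2\gamma$. Then $x$ is stuck, so Step 2 does not return it, and $\operatorname{tr}\Sigma\le l^2$. With $v$ from Assumption 2,
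$$\tau\le v^\top\Sigma v\le l^2\max_j\langle v,e_j\rangle^2+\tau/2 .$$
So some $e_j$ satisfies $|\langle v,e_j\rangle|\ge1/\sqrt{2\nu}$.

The eigenvalue of $M$ at $v$ is at least $1+\gamma/(2L)$. For $a\ge0$ we have $T_J(1+a)\ge\frac12(1+\sqrt{2a})^J$, and for $t\in[0,1]$ we have $1+t\ge2^t$. Therefore
$$\|T_J(M)e_j\|\ge\frac{2^{J\sqrt{\gamma/L}}}{2\sqrt{2\nu}}\ge4 .$$
The computed norm is at least 3, and $x$ is rejected. So only $(\epsilon,2\gamma)$-SOSPs can be returned.

Each attempt ends the algorithm with probability at least $3/4$, so the expected number of attempts is at most $4/3$. Whenever Step 3 is reached, $\operatorname{tr}\Sigma\le l^2$, and thus $k\le\min\{n,2\nu\}$. One test therefore costs $O(n+nkJ)$ calls, which gives the stated bound. ∎
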